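# The Single-Cluster Threshold of Random $k$-Exact Cover for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate and Negrea showed that the solutions of a random $k$-Exact Cover instance with $n$ variables and $rn$ clauses are connected by steps of size $O(\log n)$ when $r<1/(k(k-1))$. We ask at which density this property is first lost, and answer the question for large $k$. Put $r_k(a)=\frac1k\big(\ln k-\ln\ln\frac{\ln k}{a}\big)$, fix $\varepsilon\in(0,1]$, and let $k\ge k_0(\varepsilon)$. For $r\le r_k(3-\varepsilon)$, with high probability, solutions exist and all of them are $O(\log n)$-connected. For $r_k(3+\varepsilon)\le r\le(\ln k-15)/k$, with high probability, they form exponentially many clusters at linear distance from each other.

## 1 Introduction

The solution space of a random constraint satisfaction problem can break into clusters long before it becomes empty [1, 11]. Locating the break also requires a proof of connectivity below it. For random $k$-SAT with large $k$, Wang et al. [14] recently connected almost all solutions up to the asymptotic reconstruction threshold. For random $k$-XORSAT there is a result about *all* solutions: they are connected by steps of size $O(\log n)$ until the 2-core appears, and not afterwards ([2], see also [6]).

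Our subject is random $k$-Exact Cover, or positive 1-in-$k$ SAT. Its satisfiability has been studied in [9, 10, 13], and Boufkhad and Dubois [4] showed that solutions exist at clause densities $r<\ln k/k$. In their work on overlaps, Istrate and Negrea [7] proved that all solutions form one cluster when $r<1/(k(k-1))$. They deduced that the overlap distribution then has continuous support. At those densities the instance itself has only components of logarithmic size, and we know of no better bound. How long does the single cluster outlive the birth of the giant component, and what destroys it?

For large $k$ we show that it survives up to a density about $k\ln k$ times larger, namely
$$r=\frac1k\Big(\ln k-\ln\ln\frac{\ln k}{3+o_k(1)}\Big).$$
From there, and at least until $(\ln k-15)/k$, there are exponentially many clusters. The 2-core is empty throughout this range. The transition is governed instead by the clauses that contain no variable of degree one. Knysh et al. [10] used the fact that such a variable relaxes its clause, and Zdeborová and Mézard [15] studied the isolated solutions of problems that have no such variables. At our threshold nearly every clause has one. The cluster breaks when the exceptions reach a fraction $3/\ln k$ of the clauses.

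## 2 Preliminaries

We fix $k$ and $r>0$ and let $n\to\infty$. "W.h.p." means with probability $1-o(1)$. Implied constants may depend on $k$ and $r$, while $o_k(1)$ denotes a quantity that vanishes as $k\to\infty$. Throughout, $k$ is large and
$$m=\lfloor rn\rfloor,\qquad L=\ln k,\qquad d=kr\le L,\qquad \lambda=ke^{-d}.$$

**Definition 1.** The random instance $\Phi$ consists of $m$ independent uniform $k$-subsets (*clauses*) of $n$ variables. A *solution* is a set of variables, the true ones, that meets every clause exactly once. Join two solutions if their Hamming distance is at most $\ell$. The components of the resulting graph are the *$\ell$-clusters*.

We generate $\Phi$ by giving each clause $k$ *slots* and labelling the slots with independent uniform variables. With probability bounded away from zero no clause repeats a variable, and conditioning on this gives Definition 1. So we may compute probabilities in the slot model and assume, in deterministic arguments, that there are no repetitions. A variable *covers* the clauses that contain it. Variables are *disjoint* if they cover no common clause.

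**Definition 2.** The *degree* of a variable is its number of slots. A variable is *private* if it has degree 1, a *link* if it has degree 2, and *large* if it has degree at least 3. A clause is *soft* if it contains a private variable, and *hard* otherwise. The set of hard clauses is $H$.

**Definition 3.** For a set $T$ of clauses, $\Gamma(T)$ is the set of soft clauses joined to $T$ by a link. For a set $S$ of slots, $\Lambda(S)$ is the set of clauses covered by the large variables that occupy a slot of $S$. For a set $K$ of clauses, $\Lambda(K)$ refers to all the slots of $K$.

**Definition 4.** Two clauses are *adjacent* if they share a variable. They are *close* if they are adjacent or have a common adjacent clause. A set of clauses is *chained* if it is connected under closeness.

A chained set $T$ of $t$ clauses lies in a tree of adjacencies on $u<2t$ clauses. A *witness* for $T$ specifies such a tree and, for each edge, a slot at either end. It *occurs* if each specified pair of slots has equal labels. Summed over all $T$ of size $t$ and all witnesses, the probabilities of occurrence total at most
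$$\sum_{u<2t}\binom mu2^uu^{u-2}\Big(\frac{k^2}{n}\Big)^{u-1}\le nk^{4t}.\tag{1}$$

We use the standard local limit of $\Phi$. It is the tree whose root clause has $k$ variables, in which every variable has $\mathrm{Po}(d)$ further clauses and every further clause has $k-1$ further variables. The fraction of clauses with a given bounded-radius property converges in probability to the probability of that property in the tree. This remains true with independent random marks.

**Lemma 1.** *W.h.p. the following hold.*

1. *For each fixed $i$, the number $n_i$ of variables of degree $i$ is $(1+o(1))ne^{-d}d^i/i!$. In particular $n_2\sim\lambda dm/2$. Also $|H|\le e^{-\lambda}m$, and at most $2e^{-\lambda d/8}m$ clauses have fewer than $\lambda d/2$ link slots.*
2. *Any set of at most $m/k^{99}$ variables has total degree at most $m/k^{97}$.*
3. *Every subgraph of the clause–variable incidence multigraph with $1\le v\le n/k^{30}$ vertices has fewer than $1.05v$ edges.*
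4. *The variables meeting any chained set of $t$ clauses have total degree at most $2k^2(t+\ln n)$.*

*Proof.* Part 1 follows from the local limit and Chernoff's bound. For part 2, the variables of degree above $k$ occupy $km\Pr[\mathrm{Po}(d)\ge k]+o(n)\le m/k^{98}$ slots. For part 3, put $v'=\lceil1.05v\rceil$. The failure probability is at most
$$\sum_v\binom{2n}{v}\binom{kv}{v'}\Big(\frac vn\Big)^{v'}\le\sum_v\Big(2e(ek)^{1.05}(v/n)^{0.05}\Big)^v=o(1).$$
For part 4, condition on a witness and on the labels in its clauses. The number of other slots carrying a variable that meets the set is binomial with mean at most $kLt$. It exceeds $k^2(t+\ln n)$ with probability at most $e^{-k^2(t+\ln n)}$. Now use (1). ∎

We also need small subgraph conditioning, in Janson's form.

**Proposition 1** ([8, Theorem 1]). *Let $Z\ge0$, with $\mathbb EZ>0$, and countably many counts $C_\tau$ be random variables depending on $n$. Suppose that the $C_\tau$ converge jointly to independent Poisson variables with means $\nu_\tau$. Suppose that, under the law with density $Z/\mathbb EZ$, they do so with means $\nu_\tau(1+\delta_\tau)$, where $\delta_\tau>-1$. If*
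$$\mathbb EZ^2/(\mathbb EZ)^2\to\exp\Big(\sum_\tau\nu_\tau\delta_\tau^2\Big)<\infty,$$
*then $Z/\mathbb EZ$ converges in distribution to an almost surely positive limit.*

## 3 Results

Two lemmas serve both of our bounds. The first says that hard clauses have many links to soft ones.

**Lemma 2.** *Fix $\delta\in(0,1/2]$. Let $k$ be large in terms of $\delta$, and let $\lambda\ge10^6/\delta$. W.h.p. the following holds for every $T\subseteq H$ of size $t$ such that either $t\ge m/k^{100}$, or $T$ is chained and $t\ge\ln n$. Let $S$ be a set of slots of $T$ that contains, from each clause, at most two slots or all of them. If at least $\delta m$ soft clauses lie outside $\Lambda(S)$, then $|\Gamma(T)\setminus\Lambda(S)|>2t$.*

*Proof.* Fix $T$ and $S$. If $t<m/k^{100}$, also fix a witness and condition on its occurrence. There are at most $k^{2t}$ choices of $S$, and $\binom mt\le(ek^{100})^t$ when $t\ge m/k^{100}$. By (1), it suffices to bound by $2k^{-200t}$ the probability that $(T,S)$ is a counterexample while Lemma 1 holds.

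Call the variables in the specified slots of the witness *pinned*. There are at most $2t$ of them. Reveal them, all their slots, and all degrees. The other variables are then arranged uniformly on the other slots. By Lemma 1(3), $T$ has at least $(k-4)t$ unpinned slots.

If $d<1$, at least $km/3$ slots hold unpinned private variables. So $T\subseteq H$ has probability at most $(2/3)^{(k-4)t}\le k^{-200t}$.

If $d\ge1$, then $\delta\lambda d\ge10^6L/2$, because either $d\ge L/2$ or $\lambda>\sqrt k$. The number of unpinned link slots in $T$ is hypergeometric with mean at least $0.9\lambda dt$. It is at least $\lambda dt/2$, except with probability $e^{-\lambda dt/12}$.

Now reveal everything except the pairing of the unpinned link slots. This determines $H$ and the set $Q$ of soft clauses outside $\Lambda(S)$. We may assume that $T\subseteq H$, that $|Q|\ge\delta m$, and that $t\le e^{-\lambda}m\le\delta m/20$. Reveal the partners of the unpinned link slots of $T$ one by one. This takes at least $\lambda dt/4$ steps.

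As long as at most $2t$ clauses of $Q$ have been reached, at least $\delta m/2$ unreached clauses of $Q$ have $\lambda d/2$ or more unpaired link slots. So each step reaches a new clause of $Q$ with probability at least $\delta/5$. By Chernoff's bound, the probability of reaching at most $2t$ is at most $e^{-\delta\lambda dt/160}\le k^{-200t}$. ∎

The second lemma extends partial solutions. For a set $K$ of clauses, let $K^+$ be the set of clauses covered by the variables that meet $K$.

**Lemma 3.** *Let $\lambda\ge2\cdot10^6$. W.h.p. there are a set $K\subseteq H$ with $|K^+|\le m/k^{97}$ and an injection $h\mapsto h^*$ from $H\setminus K$ to the soft clauses outside $K^+$, such that $h$ is linked to $h^*$. They are found by a deterministic procedure that inspects only $H$, the links, and the variables meeting $K$.*

*Moreover, let $\mathcal M$ be any set of disjoint variables that avoids $K^+$ and covers $h$ whenever it covers $h^*$. Then $\mathcal M$ extends to a solution by adding only variables that meet $K$, links, and private variables.*

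*Proof.* Start with $K=\emptyset$. While some $T\subseteq H\setminus K$ has $|\Gamma(T)\setminus(\Lambda(K)\cup\Gamma(K))|<|T|$, add the first such $T$ to $K$. By induction, every step satisfies
$$|\Gamma(K\cup T)\setminus\Lambda(K)|\le|K\cup T|.$$
Suppose some step is the first to reach size $m/k^{100}$. Before it, $|\Lambda(K)|\le m/k^{97}$ by Lemma 1(2), so the display contradicts Lemma 2 with $\delta=1/2$. Hence the final $K$ has fewer than $m/k^{100}$ clauses, and $|K^+|\le m/k^{97}$. Hall's theorem gives the injection, which we choose by a fixed rule.

We claim that $K^+$ is satisfiable. Otherwise take a minimal unsatisfiable subset. Let $G$ be its incidence graph, without the variables that occur in it only once.

- No clause has degree at most 1 in $G$, since such a clause could be satisfied last.
- No clause–variable–clause path has all three degrees equal to 2. We could satisfy the other clauses, set the middle variable to false, and finish with variables that occur only once.

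So $G$ arises from a multigraph of minimum degree at least 3 by subdividing each edge at most three times. It therefore has at least $12/11$ times as many edges as vertices, contrary to Lemma 1(3).

Take a solution of $K^+$, and add to $\mathcal M$ those of its variables that meet $K$. Cover each remaining hard clause $h$ by a link to $h^*$, which is still uncovered. Cover the remaining soft clauses by private variables. ∎

Recall that $r_k(a)=\frac1k\big(L-\ln\ln(L/a)\big)$. Thus $r\le r_k(a)$ is equivalent to $e^{-\lambda}\le a/L$.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is $k_0$ such that, for all $k\ge k_0$, the following hold w.h.p.*

**(a)** *If $r_k(3+\varepsilon)\le r\le(\ln k-15)/k$, then for $\ell=m/(\ln k)^{22}$ the number of $\ell$-clusters of $\Phi$ is at least $\exp\big(m/(11\ln k)\big)$.*

**(b)** *If $0<r\le r_k(3-\varepsilon)$, then $\Phi$ is satisfiable and has a single $\ell$-cluster for $\ell=30k^2\ln n$.*

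In outline, the constant 3 arises as follows. Large true variables that cover at most two hard clauses can nearly all be replaced by links and private variables, in steps of logarithmic size. This leaves at most about $|H|/3$ large true variables. They can lock one another in place only if they cover almost all clauses, and that takes about $m/L$ of them.

## 4 Proof of the upper bound (Theorem 1(a))

We construct solutions in which almost every clause is covered by a variable that has at least three hard clauses. The method follows the second moment arguments for regular instances in [5, 12], with a weighting in the spirit of [3]. The pairs $\{h,h^*\}$ let us give all relevant slots the same marginal, although clauses contain different numbers of them.

In this section $e^{15}\le\lambda\le\ln L$, so $d=(1-o_k(1))L$ and Lemma 3 applies. Put
$$\eta=L^{-30},\qquad j=\lceil(1-\varepsilon/10)L\rceil,\qquad p=(1-e^{-d})^{k-1}.$$
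Then $p=(1+o_k(1))e^{-\lambda}$, and hence $pj>3$.

**Selecting variables.** Give each slot an independent coin that shows heads with probability $\theta$. Every variable of degree $j$ *marks* three of its slots at random. It is *selected* if its marked slots lie in hard clauses, and each of its other slots lies in a soft clause or shows heads.

Let $u=1-p+p\theta$. In the local limit, a clause below the root is hard with probability $p$. If we treat the root as soft, its number of selected slots is binomial with mean
$$\Delta=\lambda\frac{d^{j-1}}{(j-1)!}\Big(1-\frac3j\Big)p^3u^{j-4}.$$
If we treat it as hard, the number is binomial with mean $\Delta\big(\theta+\frac{3u}{(j-3)p}\big)$. The factor in parentheses equals 1 at $\theta=1-3/(pj)$ and exceeds $1+3/j$ at $\theta=1$. Choose $\theta$ between these values so that the factor is $1+4\eta$. Then $u\ge1-3/j$, and
$$\ln\Delta=j\big(1+\ln(d/j)+o_k(1)\big)\ge(1+\varepsilon/20)j.$$
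Call a clause *atypical* if its number of selected slots differs from the relevant mean by more than $\eta\Delta$. Since $\Delta\ge k^{0.9}$, Chernoff's bound shows that w.h.p. at most $m/k^{99}$ clauses are atypical.

Divide the clauses into *blocks*: the pairs $\{h,h^*\}$, and singletons. To *discard* a block is to remove it and deselect all variables that meet it. First discard the blocks that meet $K^+$ or contain an atypical clause. There are at most $t_0=\lceil2m/k^{97}\rceil$ of them. Then, while some remaining clause has lost ten or more selected slots, discard its block.

Fewer than $t_0$ further blocks are discarded. Otherwise take ten lost slots in each of the first $t_0$. They belong to $y\le10t_0$ variables, and each of these has one more slot in the block that deselected it. This gives at least $10t_0+y$ edges on at most $4t_0+y$ vertices, contrary to Lemma 1(3).

Call the remaining clauses, and the $M$ variables still selected, *live*. Let $W_1$ and $W_2$ be the sets of marked and unmarked slots of live variables. Put $W=W_1\cup W_2$ and $\mathbf s=(s_1,s_2)^{\mathsf T}=(3,j-3)^{\mathsf T}$. A live clause $c$ has $\Delta_c$ slots in $W$. The ratio $\Delta_c/\Delta$ lies in $[1-2\eta,1+\eta]$ if $c$ is soft, and in $[1+2\eta,1+5\eta]$ if $c$ is hard. Define
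$$N=\Big\lfloor\frac{M}{(1+6\eta)\Delta}\Big\rfloor,\qquad\mu=\frac NM,\qquad\omega_c=\mu\Delta_c.$$
Then
$$1-9\eta\le\omega_c\le1-\frac\eta2,\qquad\omega_h-\omega_{h^*}\ge\frac\eta2,\qquad\ln\frac1\mu\ge\Big(1+\frac\varepsilon{20}\Big)j.\tag{2}$$
Also $jN=\sum_c\omega_c\ge(1-10\eta)m$, so $N\ge m/(2L)$.

Condition on all the data above, except the labels of $W$. The labelling of $W$ is then uniform among those that give each live variable $s_a$ slots of $W_a$, for $a=1,2$. Indeed, these labellings are equally likely, and they produce the same $K$, pairs, selection and discards.

From now on all probabilities are conditional on such data. The *shape* of a block records the number of slots of each $W_a$ in each of its clauses. There are finitely many shapes. Passing to subsequences, we assume that the number of blocks of each shape, divided by $n$, converges.

**The weights.** Define a random set $X\subseteq W$ as follows. Each live block draws an independent uniform $U\in[0,1]$. Each of its clauses $c$ with $U<\omega_c$ then contributes one of its $\Delta_c$ slots, uniformly and independently. Every slot of $W$ lies in $X$ with probability $\mu$.

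For a set $\mathcal M$ of $N$ live variables, let $\mathrm{wt}(\mathcal M)$ be the probability that $X$ equals the set of slots of $\mathcal M$. Put $Z=\sum_{\mathcal M}\mathrm{wt}(\mathcal M)$. By (2) and Lemma 3, every $\mathcal M$ of positive weight extends to a solution that has no other live variables.

Let $\mathcal E$ be the event that $|X\cap W_a|=s_aN$ for $a=1,2$. The *planted law* (compare [1]) chooses $\mathcal M$ uniformly, chooses $X$ conditioned on $\mathcal E$, and labels $W$ uniformly subject to $\mathcal M$ occupying $X$. It gives a pair (labelling, $\mathcal M$) probability proportional to $\mathrm{wt}(\mathcal M)$. So its labelling has density $Z/\mathbb EZ$.

**Lemma 4.** *The ratio $Z/\mathbb EZ$ converges in distribution to an almost surely positive limit. Moreover, w.h.p.*
$$\sum_{|\mathcal M\cap\mathcal M'|\ge N/2}\mathrm{wt}(\mathcal M)\,\mathrm{wt}(\mathcal M')\le e^{-N/5}(\mathbb EZ)^2.\tag{3}$$

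*Proof.* Let $X'$ be an independent copy of $X$, with corresponding event $\mathcal E'$, and let $Y_a=|X\cap X'\cap W_a|$. Let $\psi_s$ be the law of the intersection size of two independent uniform $sN$-subsets of an $sM$-set. If $|\mathcal M\cap\mathcal M'|=i$, their slots in $W_a$ form a uniform pair of $s_aN$-sets with intersection of size $s_ai$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{i=0}^NT_i,\qquad T_i=\frac{\psi_1(i)\,\Pr[Y=i\mathbf s\mid\mathcal E,\mathcal E']}{\psi_{s_1}(s_1i)\,\psi_{s_2}(s_2i)}.$$

*Local estimates.* The vector $(|X\cap W_a|,|X'\cap W_a|,Y_a)_{a=1,2}$ is a sum of independent bounded vectors, one for each block. There are $\Omega(n)$ pairs $\{h,h^*\}$ that contain a marked slot. In such a pair, $X$ may be empty, that slot alone, or that slot together with a given slot of $h^*$. By (2), each possibility has probability $\Omega(1)$. The resulting values of the summand include $0$ and generate $\mathbb Z^6$.

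So the characteristic function of the sum has modulus at most $e^{-\Omega(n)|\xi|^2}$ for $\xi\in[-\pi,\pi]^6$. Fourier inversion gives the local limit theorem, and the bound $O(n^{-3})$ on all point probabilities. This bound also holds after tilting by $z^{Y_1+Y_2}$ with $z\in[1/2,2]$. Since $\mathcal E$ fixes two counts at their means, $\Pr[\mathcal E]=\Theta(1/n)$.

*Tails.* Let $b=1+1/L$ and $\gamma_c=b\omega_c\ge1$. For $z>0$ put $x=(z-1)\mu/b\ge-\mu$. A singleton block contributes the factor $1+\gamma_cx\le(1+x)^{\gamma_c}$ to $\mathbb Ez^{Y_1+Y_2}$. For a pair, put $\gamma=\gamma_h+\gamma_{h^*}\in[2+1/L,3]$. Its factor is
$$1+\gamma x+\omega_h^{-2}\gamma_h\gamma_{h^*}x^2\le1+\gamma x+(1-\mu)\frac{\gamma(\gamma-1)}2x^2\le(1+x)^\gamma.$$
The first inequality uses $\gamma_h\gamma_{h^*}\le\gamma^2/4$, $\omega_h^{-2}\le1+20\eta$ and $2(1-1/\gamma)\ge1+1/(3L)$. The second is Taylor's theorem. Hence
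$$\mathbb Ez^{Y_1+Y_2}\le\big(1+(z-1)\mu/b\big)^{bjN}.\tag{4}$$

Write $\alpha=i/N$ and $\varphi(x,y)=x\ln(x/y)-x+y$, and define
$$I=\varphi(\alpha,\mu)+2\varphi(1-\alpha,1-\mu)+\varphi(\mu^{-1}-2+\alpha,\ \mu^{-1}-2+\mu),$$
$$I_b=\varphi(\alpha,\mu)+\varphi(b-\alpha,b-\mu).$$
Stirling's formula gives $\psi_s(si)=n^{O(1)}e^{-sNI}$, with prefactor $\Theta(n^{-1/2})$ for $\alpha$ near $\mu$. Optimizing $z$ in (4) gives $\Pr[Y=i\mathbf s,\mathcal E,\mathcal E']\le e^{-jNI_b}$. For $\alpha$ near $\mu$, the tilted local bound supplies an extra factor $O(n^{-3})$.

Now set $x=\alpha-\mu\le1-\mu$, and use $\varphi(y+x,y)=x^2\int_0^1\frac{1-t}{y+tx}\,dt$. This gives $I_b\ge\varphi(\alpha,\mu)\ge x^2(\ln(1/\mu)-1)$, and
$$I-I_b\le x^2\Big[\mu+\int_0^1(1-t)\Big(\frac2{1-\mu-tx}-\frac1{b-\mu-tx}\Big)dt\Big].$$
The integrand increases with $x$, and at $x=1-\mu$ the bracket is $1+o_k(1)$. By (2),
$$I_b-(j-1)(I-I_b)\ge x^2.$$
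Thus $T_i\le n^{O(1)}e^{-N(\alpha-\mu)^2}$ for all $i$. In a fixed neighbourhood of $\alpha=\mu$ the prefactor is $O(n^{-1/2})$. Markov's inequality now gives (3).

*Central terms.* Let $X_w$ indicate $w\in X$, let $v=\mu(1-\mu)$, and let $\rho_{ww'}$ be the correlation of $X_w$ and $X_{w'}$. Define $2\times2$ matrices by
$$D=\mathrm{diag}(s_1,s_2),\qquad P=\mathbf 1\mathbf 1^{\mathsf T}-D^{-1},\qquad R_{aa'}=\lim_n\frac1M\sum_{\substack{w\in W_a,\ w'\in W_{a'}\\ w\ne w'}}\rho_{ww'}^2.$$
Distinct slots of a block have $|\rho_{ww'}|\le\mu/(1-\mu)$, and a block has at most $2/\mu$ slots in $W$. So the entries of $R$ sum to at most $3j\mu<1$. Those of $P$ lie in $[0,1]$. Hence $RP$ has spectral radius below 1.

The two sums $\sum_{w\in W_a}(X_w-\mu)(X'_w-\mu)$ are uncorrelated with the four counts in $\mathcal E,\mathcal E'$. Their covariance matrix is $v^2M(D+R+o(1))$. On $\mathcal E\cap\mathcal E'$ they equal $Y_a-s_a\mu N$. For $i=\mu N+yv\sqrt M$ with $y$ bounded, we have $\psi_s(si)\sim(2\pi sMv^2)^{-1/2}e^{-sy^2/2}$. The local limit theorem then yields
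$$T_i\sim\Big(\frac{\det D}{\det(D+R)}\Big)^{1/2}\frac{e^{-\kappa y^2/2}}{\sqrt{2\pi Mv^2}},\qquad\kappa=1-j+\mathbf s^{\mathsf T}(D+R)^{-1}\mathbf s.$$
The rank-one determinant formula gives $\det(\mathrm{Id}-RP)=\kappa\det(D+R)/\det D$, so $\kappa>0$. Summing over $i$ and using the tail bound, we obtain
$$\mathbb EZ^2/(\mathbb EZ)^2\to\det(\mathrm{Id}-RP)^{-1/2}.\tag{5}$$

*Cycles.* A *$t$-cycle*, for $t\ge1$, is a cyclic sequence of $t$ distinct blocks, the $i$th with two distinct slots $w_i,w_i'\in W$. We require that $w_i'$ and $w_{i+1}$ carry the same variable, and that these $t$ variables are distinct. Classify cycles, up to rotation and reflection, by the shapes of their blocks and the positions of their slots. Let $C_\tau$ count the cycles of class $\tau$, and put $\delta_\tau=\lim\prod_i\rho_{w_iw_i'}>-1$.

Two given slots in $W_a$ and $W_{a'}$ carry the same variable with probability $(1+o(1))P_{aa'}/M$. For a bounded number of disjoint pairs these probabilities multiply asymptotically. Families of distinct cycles that share a block or a variable contribute $O(1/n)$ to the factorial moments. So the $C_\tau$ are asymptotically independent Poisson variables, and their means satisfy
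$$\sum_\tau\nu_\tau\delta_\tau^2=\sum_{t\ge1}\frac{\operatorname{tr}\big((RP)^t\big)}{2t}=-\frac12\ln\det(\mathrm{Id}-RP).$$

The same computation applies under the planted law, given $X$. The probability for a pair of slots is divided by $\mu$ if both lie in $X$, is divided by $1-\mu$ if neither does, and vanishes otherwise. Conditioning on $\mathcal E$ does not change the limiting frequencies of the block outcomes, since deviations are exponentially unlikely. So $\nu_\tau$ is multiplied by the limit of
$$\sum_{x\in\{0,1\}^t}\ \prod_{i=1}^t\Pr[X_{w_i'}=x_{i+1}\mid X_{w_i}=x_i]=1+\prod_{i=1}^t\rho_{w_iw_i'}.$$
The identity holds because the $2\times2$ transition matrices have common eigenvectors, with eigenvalues $1$ and $\rho_{w_iw_i'}$. Together with (5), this verifies the hypotheses of Proposition 1. ∎

Put $\sigma=L^{-20}$. Call $\mathcal M$ *sealed* if no solution omits between $\sigma N$ and $2\sigma N$ of its members.

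**Lemma 5.** *Under the planted law, $\mathcal M$ is sealed w.h.p.*

*Proof.* Condition on $\mathcal M$, on $X$, and on the labels outside $X$. At most $10\eta m\le\sigma N/4$ clauses have no slot in $X$.

Suppose a solution omits exactly the subset $\mathcal R\subseteq\mathcal M$, of size $t=\zeta N$ with $\zeta\in[\sigma,2\sigma]$. The variables of $\mathcal R$ cover at least $3t$ hard clauses. Let $V$ be the set of variables of the solution that cover these clauses. They are disjoint, lie outside $\mathcal M$, and have degree at least 2. Their total degree is some $y\ge3t$.

At least $y-t/4$ of the clauses covered by $V$ have a slot in $X$, and all those slots must be labelled by $\mathcal R$. For fixed $V$ and $\mathcal R$ this has probability at most $\zeta^{y-t/4}$.

By Lemma 1(1), $\sum_{i\ge2}n_id^{-i}\le\lambda m/d\le m$. Take $x=\sqrt{t/m}/d$. The number of sets $V$ of total degree $y$ is at most
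$$x^{-y}\exp\Big(\sum_{i\ge2}n_ix^i\Big)\le e^t(d^2m/t)^{y/2}\le e^t(2L^3/\zeta)^{y/2}.$$
So the failure probability for a given $t$ is at most
$$\Big(\frac e\zeta\Big)^te^t\zeta^{-t/4}\sum_{y\ge3t}(2L^3\zeta)^{y/2}\le2\big(e^2(2L^3)^{3/2}\zeta^{1/4}\big)^t\le2^{1-t}.$$
The sum over $t\ge\sigma N$ is $o(1)$. ∎

By Lemma 5, the unsealed sets contribute $o(\mathbb EZ)$ to $\mathbb EZ$. By Lemma 4 and Markov's inequality, the sealed sets w.h.p. have total weight at least $\mathbb EZ/n$. Extend each sealed set of positive weight to a solution, as in Lemma 3.

A path that starts at the extension of $\mathcal M$ and has steps of size at most $\sigma N$ always omits fewer than $\sigma N$ members of $\mathcal M$. So two sealed sets whose extensions lie in the same $\sigma N$-cluster share at least $N/2$ variables. By (3) and the Cauchy–Schwarz inequality, the number of $\sigma N$-clusters is at least $e^{N/5}/n^2$. Since $N\ge m/(2L)$, this proves Theorem 1(a). ∎

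## 5 Proof of the lower bound (Theorem 1(b))

Now $e^{-\lambda}\le(3-\varepsilon)/L$. In particular $\lambda\ge\ln(L/3)$, so Lemmas 2 and 3 apply for any fixed $\delta$ once $k$ is large. Lemma 3 with $\mathcal M=\emptyset$ gives a solution $B$ whose large variables cover at most $m/k^{97}$ clauses. We connect every solution to $B$, in two phases. Put $\ell=30k^2\ln n$ and $g=\lceil\varepsilon m/(200L)\rceil$.

**Lemma 6.** *There is $\delta=\delta(\varepsilon)\in(0,1/4]$ such that, for large $k$, w.h.p. no set of at most $(1-\varepsilon/4)m/L$ disjoint variables covers more than $(1-2\delta)m$ clauses.*

*Proof.* Fix $s\ge1$ variables, and put $y=sL/m\le1-\varepsilon/4$ and $x=ks/n\le y$. A clause contains exactly one of them with probability at most $xe^{-x+1/k}$. Let $\mathrm{Ent}$ be the binary entropy in nats. The logarithm of the expected number of offending $s$-sets, divided by $m$, is at most
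$$y+\frac{1-\ln x}L+\mathrm{Ent}(2\delta)+(1-2\delta)(\ln x-x)+\frac1k.$$
For $L\ge1/\delta$ we have $-(\ln x)/L\le-\delta(\ln x-x)$. Also $\ln x-x\le\ln y-y$. So the expression is at most
$$3\delta+(1-3\delta)\ln(1-\varepsilon/4)+\mathrm{Ent}(2\delta)+2/L.$$
This is negative for small $\delta$ and large $k$. ∎

**Lemma 7.** *W.h.p. any two disjoint sets of $g$ hard clauses are joined by a link.*

*Proof.* If $\lambda>2\ln L$, then $|H|<g$ and there is nothing to prove. Otherwise $\lambda Lm/5\le n_2\le L^2m$. Reveal the degrees and the private slots, and then place the links one at a time. In total they occupy fewer than $kg/2$ slots. So each joins two given sets with conditional probability at least $g^2/(2m^2)$. None does with probability at most $\exp\big(-\lambda\varepsilon^2m/(4\cdot10^5L)\big)$. There are at most $3^{3m/L}$ pairs of sets, and $\lambda\to\infty$ with $k$. ∎

The next lemma is a standard ball-growing argument.

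**Lemma 8.** *Suppose that a loopless digraph on at least $12g$ vertices has an arc from any $g$-set to any $g$-set disjoint from it. Then it has a directed cycle of length at most $2\log_2g+3$.*

*Proof.* Suppose not, and let $t=\lfloor\log_2g\rfloor+1$. Take a vertex. Apart from their centre, its out-ball and in-ball of radius $t$ are disjoint, and no arc leads from the first to the second. So one of them has at most $g<2^t$ vertices. In that direction, some radius $i<t$ satisfies $|B_{i+1}|\le2|B_i|$, where $B_i$ is the ball of radius $i$. Record $B_i$ as an out-piece or an in-piece, delete $B_{i+1}$, and repeat in the remaining digraph.

The pieces have size at most $g$ and contain at least half of the vertices. By symmetry, assume that the out-pieces contain at least $3g$. Split their sequence into an initial and a final segment, each with at least $g$ vertices. No arc leads from the first segment to the second, a contradiction. ∎

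**First phase.** Take any $\ell$-cluster, and choose in it a solution $A$ with the fewest large variables. We bound their number using three moves. Each removes some large variables and covers their soft clauses by private variables.

1. A large variable with no hard clause can be removed by itself. So $A$ has none.
2. Suppose $2g$ large variables of $A$ have exactly one hard clause each. By Lemma 7, a link joins two of these clauses. That link replaces the two variables.
3. Suppose $12g$ large variables $x$ of $A$ have exactly two hard clauses each, called $x^-$ and $x^+$. For $x\ne y$, draw an arc $x\to y$ if a link joins $x^+$ to $y^-$. By Lemmas 7 and 8 there is a directed cycle of length at most $3\ln n$. Its links replace its variables.

In each case the removed variables all meet one chained set of at most $6\ln n$ clauses. By Lemma 1(4), their total degree is at most $14k^2\ln n$. So the move changes at most $\ell$ variables, and each case contradicts the choice of $A$. The number of large variables in $A$ is therefore at most
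$$|H|/3+14g\le(1-\varepsilon/4)m/L.$$
By Lemma 6 they leave at least $2\delta m$ clauses uncovered. It follows that
$$\text{at least }\delta m\text{ soft clauses are covered by no large variable of }A\cup B.\tag{6}$$

**Second phase.** We now move $A$ and $B$ toward each other. For $J\subseteq H$, let $A_J$ and $B_J$ be the sets of variables of $A$ and $B$ that meet $J$. Let $U(J)$ be the set of clauses covered by $A_J\cup B_J$. A *state* is a pair $(J,f)$, where $f$ is an injection from $H\setminus J$ to the soft clauses outside $U(J)$, and each $h$ is linked to $f(h)$.

Fix one private variable in each soft clause, and one link for each linked pair of clauses. A state defines a solution $A(J,f)$. Take $A_J$, cover each remaining hard clause $h$ by its link to $f(h)$, and finish with private variables. Define $B(J,f)$ in the same way.

We start from the state $(H,\emptyset)$. To pass from $A$ to $A(H,\emptyset)$, remove the variables that meet no hard clause, one at a time, and cover their clauses by the fixed private variables. Do the same for $B$.

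Call a soft clause *vacant* if it lies outside both $U(J)$ and the image of $f$. We allow two changes of state:

- redirect $f(h)$ to a vacant clause linked to $h$;
- delete $h$ from $J$, and let $f(h)$ be a vacant clause linked to $h$.

Either change removes at most one variable from $A_J$ and at most one from $B_J$. All degrees are at most $3k^2\ln n$ by Lemma 1(4). So each of the two solutions changes in at most $\ell$ variables.

Take a reachable state with $|J|$ minimal. Let $T$ be the smallest superset of $J$ that contains $h'$ whenever a clause of $T$ is linked to $f(h')$.

No clause of $T$ is linked to a vacant clause. Otherwise take a shortest sequence $h_0\in J,h_1,\dots,h_t$ in which $h_{i-1}$ is linked to $f(h_i)$ and $h_t$ is linked to a vacant clause. Redirect $f(h_t),\dots,f(h_1)$ in this order, each step vacating the clause needed for the next. Then delete $h_0$ from $J$. This contradicts minimality.

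Let $T'$ be a maximal chained subset of $T$. Let $S$ be the set of slots of $J\cap T'$ occupied by variables of $A\cup B$, so $S$ has at most two slots in each clause. Consider $c\in\Gamma(T')$. It is not vacant, so either $c=f(h')$ with $h'\in T$, or $c$ is covered by a variable of $A\cup B$ that meets some $h'\in J$. In both cases $h'$ lies in $T'$ or is close to it, and so $h'\in T'$. In the second case, either $c\in\Lambda(S)$ or the variable is a link.

Each $h'\in T'$ therefore accounts for at most two clauses of $\Gamma(T')\setminus\Lambda(S)$. By (6) and Lemma 2, $|T'|<\ln n$.

Hence every maximal chained subset $J'$ of $J$ has fewer than $\ln n$ clauses. The sets $U(J')$ are pairwise disjoint, by the definition of closeness. So we can replace $A_{J'}$ by $B_{J'}$ for one $J'$ at a time, always completing with $f$ and private variables. All intermediate assignments are solutions.

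By Lemma 1(4), the variables meeting $J'$ have total degree at most $4k^2\ln n$. Apart from these variables, a replacement changes at most two variables for each clause of $U(J')$. So it changes at most $12k^2\ln n\le\ell$ variables. This joins $A(J,f)$ to $B(J,f)$. Every $\ell$-cluster thus contains $B$, which proves Theorem 1(b). ∎

## 6 Remarks

Along a path of solutions with steps of size at most $\ell$, the overlap with the starting point changes by at most $\ell/n$ at each step. (The overlap of two assignments is the fraction of variables on which they agree.) For large $k$, this extends the range of Corollary 1 of [7].

**Corollary 1.** *Let $\varepsilon\in(0,1]$, $k\ge k_0(\varepsilon)$ and $0<r\le r_k(3-\varepsilon)$. Let $q_{\min}$ be the least overlap of two solutions. W.h.p. every $q\in[q_{\min},1]$ is within $30k^2(\ln n)/n$ of the overlap of two solutions.*

The threshold does not depend on the exact notion of cluster. Both parts of Theorem 1 hold for every step size between $30k^2\ln n$ and $m/(\ln k)^{22}$.

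Every exact cover also solves the XORSAT system that asks each clause to have odd parity. The 2-core of the instance appears at $d=\min_{x>0}x/(1-e^{-x})^{k-1}$, which exceeds $\ln k$ for large $k$. So throughout the range of Theorem 1(a), the solutions of that system are $O(\log n)$-connected [2]. The exponentially many clusters of exact covers all lie inside one cluster of the parity relaxation.

## 7 Conclusions

For large $k$, random $k$-Exact Cover first loses its single cluster when a fraction $(3+o_k(1))/\ln k$ of its clauses have no private variable.

Three questions remain open. Connectivity is not a monotone property, and we have not proved that it fails between $(\ln k-15)/k$ and the satisfiability threshold. Our $k_0$ is very large, and the argument says nothing about $k=3$. Finally, the solutions built in Section 4 have a special form, so a single cluster might contain almost all solutions well beyond our threshold.

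## References

[1] D. Achlioptas, A. Coja-Oghlan (2008): *Algorithmic barriers from phase transitions.* Proceedings of FOCS 2008. arXiv:0803.2122.

[2] D. Achlioptas, M. Molloy (2015): *The solution space geometry of random linear equations.* Random Structures & Algorithms 46, 197–231.

[3] D. Achlioptas, Y. Peres (2004): *The threshold for random $k$-SAT is $2^k\log 2-O(k)$.* Journal of the AMS 17, 947–973.

[4] Y. Boufkhad, O. Dubois (2011): *Second moment method for a family of boolean CSP.* arXiv:1107.2737.

[5] C. Cooper, A. Frieze, M. Molloy, B. Reed (1996): *Perfect matchings in random $r$-regular, $s$-uniform hypergraphs.* Combinatorics, Probability and Computing 5, 1–14.

[6] M. Ibrahimi, Y. Kanoria, M. Kraning, A. Montanari (2011): *The set of solutions of random XORSAT formulae.* arXiv:1107.5377.

[7] G. Istrate, R. Negrea (2023): *$q$-Overlaps in the random Exact Cover problem.* Proceedings of FROM 2023. arXiv:2309.13797.

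[8] S. Janson (1995): *Random regular graphs: asymptotic distributions and contiguity.* Combinatorics, Probability and Computing 4, 369–405.

[9] V. Kalapala, C. Moore (2008): *The phase transition in exact cover.* Chicago Journal of Theoretical Computer Science, article 5.

[10] S. Knysh, V. N. Smelyanskiy, R. D. Morris (2004): *Approximating satisfiability transition by suppressing fluctuations.* arXiv:cond-mat/0403416.

[11] M. Mézard, T. Mora, R. Zecchina (2005): *Clustering of solutions in the random satisfiability problem.* Physical Review Letters 94, 197205.

[12] C. Moore (2015): *The phase transition in random regular exact cover.* arXiv:1502.07591.

[13] J. Raymond, A. Sportiello, L. Zdeborová (2007): *The phase diagram of random 1-in-3 satisfiability.* Physical Review E 76, 011101.

[14] C. Wang, Y. Yin, Y. Yu, Y. Zhang (2026): *Single-variable connectivity in random $k$-SAT.* arXiv:2611.05981.

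[15] L. Zdeborová, M. Mézard (2008): *Constraint satisfaction problems with isolated solutions are hard.* Journal of Statistical Mechanics, P12004.
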